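# NEAR-OPTIMAL DISCRIMINATION OF TWO LINEARLY INSEPARABLE SETS DRAWN FROM HIDDEN LOG-CONCAVE MIXTURES

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given that finds a plane whose misclassification rate, for two classes in $n$-dimensional real space, is within $\varepsilon$ of the least possible. The distribution of the points is assumed to lie below a sum of $k$ unknown log-concave probability distributions. This includes every mixture of $k$ such distributions, whatever their means, covariances and overlaps. The class labels are arbitrary. The sample size is polynomial in $n$ and the number of real operations is polynomial in the length of the data, with exponents polynomial in $k/\varepsilon$. If an adversary replaces a fraction $\eta$ of the sample, the error bound grows by $2\eta$. The same holds for separators made of any fixed number of planes, and hence for threshold networks with a fixed number of hidden units. The algorithm also reports a lower bound on the training error which, with high probability, is valid on any input. The proof uses the recently established Kannan–Lovász–Simonovits inequality.

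KEY WORDS: Misclassification Minimization, Log-Concave Mixtures, Pattern Recognition, Neural Networks

## 1 INTRODUCTION

Let $\mathcal A$ and $\mathcal B$ be two point sets in $R^n$. The linear program of Bennett and Mangasarian [5] separates them whenever a plane can, and otherwise still has a nonnull solution. It minimizes an average of violations as a substitute for the fraction of misclassified points, and the substitute can be badly misleading (Example 5.1). For the fraction itself, it is NP-hard to do much better than chance even when a nearly perfect plane exists [13].

We show that a weak and hidden form of convexity removes this obstacle. Suppose that the labelled points come from a distribution $\mathcal P$ whose marginal on $R^n$ satisfies

$$\mathcal P_x\le \nu_1+\cdots+\nu_k, \tag{1.1}$$

where each $\nu_l$ is a probability distribution with a log-concave density. Every mixture of $k$ Gaussians, or of $k$ uniform distributions on convex bodies, satisfies (1.1). So does the uniform distribution on any measurable set that fills a fraction $1/k$ of its convex hull. We seek an algorithm with three properties.

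(i) For fixed $k$ and $\varepsilon$ it returns, in polynomial time, a plane whose error exceeds the minimum by at most $\varepsilon$, for **all** ways of labelling the points.

(ii) It does not know the $\nu_l$, or which of them produced a given point. They need not be separated, and their covariances need not be comparable.

(iii) It tolerates the adversarial replacement of a fraction $\eta$ of the points, at an additional error of $2\eta$.

To our knowledge no earlier method has all three. Anderson and Bahadur [1] find the best plane between two known Gaussian classes. Arbitrary labels are handled for a single Gaussian marginal by Diakonikolas *et al* [8], and with several planes by Tikhonov and Vasilyan [22], but these methods lack (ii). For a single log-concave marginal, polynomial regression [16] attains the error in (i) without returning a plane, while the guarantees of [2,10,24] lose a factor in the error. Robust estimation of Gaussian mixtures [3] recovers the components. That route is closed under (1.1), since the components are not determined by $\mathcal P$.

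The main difficulty is (ii). The best plane may pass through a component that is exponentially thinner, in the direction of its normal, than the others. No single normalization of the data then resolves all components. We therefore cut the data into boundedly many pieces, which need not be the components. In its own coordinates each piece satisfies a moment condition, which we call tameness, and has little mass near any plane.

Section 2 introduces tameness. Section 3 shows that on tame pieces a computable list of polynomially many planes imitates all planes. Section 4 constructs the pieces (Theorem 4.1) and establishes (i)–(iii) (Theorems 4.2 and 4.3). Section 5 compares the result with the linear program and with known lower bounds.

Several ingredients are borrowed. Bounding Appell polynomials by an iterated Poincaré inequality is in Liu and Li [18], and the same tensors are central to [6]. Random contraction of tensors is used in [19]. Splitting a linear form into a structured part and a nearly Gaussian part is familiar for product distributions [21]. The branching filter comes from [12], its use with repeated whitening from [9], and splitting along a thin direction appears in [3]. Guarantees that are checked on the data are in the spirit of [20].

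Our notation is as follows. We append a coordinate $1$ to every point and put $d=n+1$, so that a plane is $\{x\mid fx=0\}$ with $f\in R^d$. The Euclidean norm is $|\cdot|$ and a prime denotes transposition. The number $r$ of planes is fixed. Constants $C$, $O(\cdot)$ and $\operatorname{poly}(\cdot)$ may depend on $r$ only, and accuracy parameters lie in $(0,1/2]$.

A symmetric tensor $T$ of order $j$ is identified with the polynomial $T(g)=T(g,\dots,g)$, and $T(g^i,\cdot)$ is its contraction with $i$ copies of $g$. The Euclidean norm of its entries is $\|T\|$, so products of polynomials satisfy $\|ST\|\le\|S\|\|T\|$. Its flattenings are the $d^i\times d^{j-i}$ matrices of its entries, $0<i<j$. The largest of their operator norms is $\|T\|_{\rm fl}$.

We count operations on real numbers, allowing elementary functions, Gaussian draws and the usual matrix decompositions.

## 2 SETS WITH HIDDEN CONVEX STRUCTURE

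A *data set* consists of $N$ rational points with labels $y=\pm1$ and positive rational weights $\mu$ of sum one. Its length in bits is $L$. The weights $1/(2|\mathcal A|)$ and $1/(2|\mathcal B|)$ give the class balancing of [5]. A *part* is a weight vector $\rho$ with $0\le\rho\le\mu$, and $|\rho|$ is its total mass. The expressions $\rho\{\cdot\}$ and $\int\cdot\,d\rho$ are unnormalized, whereas $P_\rho$ and $E_\rho$ refer to $\rho/|\rho|$.

For a part or a distribution $\rho$ put $\|f\|_\rho^2=E_\rho(fx)^2$. Linear coordinates are *whitened* for $\rho$ if $E_\rho xx'=I$. Let $\varphi_\rho(\theta)=E_\rho e^{\theta x}$, and define the Appell tensors $a_j^\rho(x)$, of order $j$, by

$$\frac{e^{\theta x}}{\varphi_\rho(\theta)}=\sum_{j\ge0}a_j^\rho(x)(\theta). \tag{2.1}$$

Thus $a_0^\rho=1$, and $E_\rho a_j^\rho=0$ for $j\ge1$. For a tensor-valued function $a$ define the seminorm

$$\sigma_\rho(a)=\max_{\|S\|=1}\big(E_\rho\langle a,S\rangle^2\big)^{1/2}.$$

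It is computed from one eigenvalue problem, and $\sigma_\rho(aT)\le\sigma_\rho(a)\|T\|$ for a constant tensor $T$. The change of coordinates $x\mapsto Mx$ multiplies $\sigma_\rho(a_j^\rho)$ by at most $\|M\|_{\rm op}^j$.

DEFINITION 2.1. **(Tameness and regularity)** *A part or distribution $\rho$ is $(K,m)$-tame, where $K\ge1$, if $E_\rho xx'$ is nonsingular and, in whitened coordinates,*

$$\sigma_\rho(a_j^\rho)\le K^j,\qquad 1\le j\le m. \tag{2.2}$$

*A probability distribution $\nu$ is $m$-regular if it is $(c_0,m)$-tame and*

$$\nu\{|fx|\le t\|f\|_\nu\}\le c_0t+1/m\qquad\text{for all } f\ne0,\ t\ge0. \tag{2.3}$$

*Here $c_0\ge1$ is a universal constant, taken large enough for Lemma 2.3.*

DEFINITION 2.2. **(Covered data)** *A part $\gamma$ is dominated by $\nu$ if $\int q\,d\gamma\le E_\nu q$ for every function $q(x)\ge0$. The data set is $(k,\eta,m)$-covered if there are parts $\gamma_1,\dots,\gamma_k$, each dominated by an $m$-regular distribution, with $\sum\gamma_l\le\mu$ and $\sum|\gamma_l|\ge1-\eta$.*

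Log-concavity enters through the following lemma. It uses the Kannan–Lovász–Simonovits inequality [6, Theorem 1.1]: for a universal constant $C_P$, every log-concave $\nu$ and every locally Lipschitz $p\in L^2(\nu)$ satisfy

$$\operatorname{Var}_\nu p\le C_P\|\operatorname{Cov}\nu\|_{\rm op}\,E_\nu|\nabla p|^2. \tag{2.4}$$

LEMMA 2.3. *Let $\nu$ have a log-concave density. With probability at least $1-1/m$, the empirical distribution of $N\ge(dm)^{Cm}$ independent points from $\nu$ is $m$-regular. It remains so if each point is moved by at most $(dm)^{-Cm}$ in the whitened coordinates of $\nu$.*

*Proof.* In whitened coordinates $\nu$ is log-concave on a hyperplane of $R^d$, with covariance at most $I$. Differentiating (2.1) in $x_i$ gives $\partial_i\langle a_j,S\rangle=\langle a_{j-1},S(e_i,\cdot)\rangle$ for symmetric $S$. Since $a_j$ has mean zero, (2.4) yields

$$\sigma_\nu(a_j)^2\le C_P\,\sigma_\nu(a_{j-1})^2\le\cdots\le C_P^j.$$

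Also $\nu\{|fx|\le t\|f\|_\nu\}\le Ct$, by the linear case of the Carbery–Wright inequality [7].

The moments of $\nu$ of order $j$ are at most $(Cj)^j$. By Chebyshev's inequality, with probability $1-1/(2m)$ all empirical moments of order at most $2m$ are within $(dm)^{-C'm}$ of the true ones. Here $C'$ can be made as large as we wish by enlarging $C$, and the stated displacements preserve this estimate.

Each entry of $E\,a_j\otimes a_j$ is a sum of $m^{O(m)}$ products of moments of total order $2j$, with coefficients at most $m^{O(m)}$. Hence $\sigma(a_j)$ changes by at most $1$ on passing to the sample. The new whitening matrix has norm at most $2$, which gives tameness. Uniform convergence over slabs, whose VC dimension is $O(d)$, gives (2.3). ∎

We next record what tameness provides. In whitened coordinates write $\log\varphi_\rho=\sum_{j\ge1}\kappa_j$, with $\kappa_j$ homogeneous of degree $j$. For a complex function $h$ of the labelled point put $\beta_j=E_\rho\,ha_j^\rho$, so that

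$$E_\rho\,he^{\theta x}=\Big(\sum_{j\ge0}\beta_j(\theta)\Big)\exp\Big(\sum_{j\ge1}\kappa_j(\theta)\Big). \tag{2.5}$$

LEMMA 2.4. *Let $\rho$ be $(K,m)$-tame and $|h|\le1$. For $j\le m$ the real and imaginary parts of $\beta_j$ have norm at most $K^j$. For $2\le j\le m$ we have $\|\kappa_j\|_{\rm fl}\le(2K)^j$.*

*Proof.* The first claim follows from the Cauchy–Schwarz inequality. For the second, (2.1) gives

$$\frac{\varphi_\rho(u+v)}{\varphi_\rho(u)\varphi_\rho(v)}=1+\sum_{i,l\ge1}E_\rho\,a_i(x)(u)\,a_l(x)(v).$$

For $i,l\le m$ the $(i,l)$ term is a bilinear form in $u^{\otimes i}$ and $v^{\otimes l}$ of operator norm at most $K^{i+l}$. Take logarithms and compare the terms of bidegree $(i,l)$, where $i+l=j$.

The left side gives $\binom ji$ times a flattening of $\kappa_j$. The right side gives at most $2^j$ products, indexed by pairs of compositions of $i$ and $l$, with coefficients of modulus at most one. Each product is a tensor product of the above forms, restricted to symmetric tensors, so its norm is at most $K^j$. ∎

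## 3 A SHORT LIST OF PLANES FOR TAME SETS

We first locate the directions in which a tensor such as $\kappa_j$ or $\beta_j$ is not small.

LEMMA 3.1. *Let $T$ be symmetric of order $j\ge1$. Suppose that $\|T\|\le1$, or that $j\ge3$ and $\|T\|_{\rm fl}\le1$. In $d^{\operatorname{poly}(j/\delta)}$ operations one can compute a set of unit vectors which, with high probability, has the following property. Whenever $|g|\le1$ and $|T(g)|\ge\delta^j$, some member $v$ satisfies $|vg|\ge\delta^4/4$.*

*Proof.* Assume $T\neq 0$. For $j=1$ take $T/\|T\|$. For $j=2$ take an orthonormal eigenbasis $v_i$, since $|T(g)|\le\|T\|\max_i|v_ig|$.

Let $j\ge3$, so that $\|T\|_{\rm fl}\le1$ under either hypothesis, and fix $g$. Put $t_0=1$ and $t_i=\|T(g^i,\cdot)\|$ for $i\ge1$. This sequence is nonincreasing, and $t_j\ge\delta^j$. Choose $l\in\{1,\dots,j-2\}$ to maximize $t_{l+2}\delta^{-l}$, and put $t=t_{l+2}$. Then $t\ge\delta^{l+2}$ and

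$$t_{l-i}\le t\,\delta^{-i-4},\qquad0\le i\le l. \tag{3.1}$$

Indeed, (3.1) follows from maximality if $l-i\ge3$, and from $t_{l-i}\le1$ otherwise. Let $M$ be the flattening of $T(g^l,\cdot)$ with $d$ rows. Then $\|M\|\le t\delta^{-4}$ and $|g'M|=t_{l+1}\ge t$.

For a standard Gaussian vector $z$ and $d_1\times d_2$ matrices $A_i$, [23, Theorem 4.1.1] states that

$$E\Big\|\sum z_iA_i\Big\|_{\rm op}\le\Big(2\log(d_1+d_2)\max\Big\{\Big\|\sum A_iA_i'\Big\|_{\rm op},\Big\|\sum A_i'A_i\Big\|_{\rm op}\Big\}\Big)^{1/2}.$$

Apply this to each flattening of $S(z,\cdot)$, where $S$ is symmetric of order between $3$ and $j$. Both terms in the maximum are squared norms of flattenings of $S$. Hence

$$E\|S(z,\cdot)\|_{\rm fl}\le\Lambda\|S\|_{\rm fl},\qquad\Lambda:=j\sqrt{2\log(2d^j)}. \tag{3.2}$$

Put $\tau=\delta^5/(16j\Lambda)$. Let $\tilde M$ be the flattening of $T(u_1,\dots,u_l,\cdot)$ with $d$ rows, where $u_i=g+\tau z_i$ and the $z_i$ are independent standard Gaussians. Expand $\tilde M$ multilinearly. A term containing $i<l$ of the $z$'s has mean squared Euclidean norm $\tau^{2i}t_{l-i}^2$. The term containing all of them has mean operator norm at most $(\tau\Lambda)^l$, by (3.2). So (3.1) gives

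$$E\|\tilde M-M\|_{\rm op}\le t\delta^{-4}\big((1+\tau\Lambda/\delta)^l-1\big)\le t/8.$$

With probability at least $1/2$, therefore, $\|\tilde M-M\|_{\rm op}\le t/4$. On this event let $\lambda_i$ and $v_i$ be the singular values and left singular vectors of $\tilde M$. We have $|g'\tilde M|\ge3t/4$, and each $\lambda_i>t/2$ is at most twice the corresponding singular value of $M$. Thus

$$\sum_{\lambda_i>t/2}\lambda_i^2(v_ig)^2\ge\frac5{16}t^2,\qquad\sum_{\lambda_i>t/2}\lambda_i^2\le4t^2\delta^{-8},$$

and some $|v_ig|\ge\delta^4/4$.

The algorithm does not know $g$. It picks $l$ at random, draws the $u_i$ from $N(0,\tau^2I)$, and returns a random left singular vector of $\tilde M$. The likelihood ratio of the shifted law to this one has second moment at most $e^{j/\tau^2}$. By Cauchy–Schwarz, a trial succeeds for $g$ with probability at least

$$e^{-j/\tau^2}/(4jd)=d^{-\operatorname{poly}(j/\delta)}.$$

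The sets $\{v\mid|vg|\ge\delta^4/4\}$ have VC dimension $O(d)$. By [14], $O(dp^{-1}\log(2/p))$ independent draws meet, with high probability, all of these sets that have probability at least $p$. This serves all $g$ at once. ∎

Repeating the construction $L^q$ times makes its failure probability at most $e^{-L^q}$. The algorithms below then call it $L^{q\operatorname{poly}(\cdot)}$ times. Taking $q$ to be a large enough polynomial in their parameters, all calls succeed with probability $0.999$. We assume this from now on.

PROPOSITION 3.2. *Let $R\ge1$ and $m\ge C(R^2+\log(1/\varepsilon))$. Let $\rho$ be a whitened $(K,m)$-tame part, and let $|h|\le1$. In $L^{\operatorname{poly}(KR/\varepsilon)}$ operations one can compute a set $\mathcal D$ of unit vectors such that, with $\delta=(\varepsilon/KR)^C$,*

$$|g|\le R,\quad\max_{v\in\mathcal D}|vg|\le\delta\quad\Longrightarrow\quad\big|E_\rho\,he^{igx}-e^{-|g|^2/2}E_\rho h\big|\le\varepsilon.$$

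*Proof.* Decrease $m$ to the least even integer with $6e^{2R^2}2^{-m}\le\varepsilon/2$. Let $\omega$ be a small constant multiple of $\varepsilon$. Apply Lemma 3.1, with parameter $\omega/(2KR)$, to the following tensors: $\kappa_1$, which has norm at most one; $\kappa_j/(2K)^j$ for $3\le j\le m$; and the real and imaginary parts of $\beta_j/K^j$ for $1\le j\le m$. Lemma 2.4 permits this. Let $\mathcal D$ be the union of the resulting sets.

For $g$ as in the statement, the lemma applied to $g/R$ shows that $|\beta_j(g)|\le2\omega^j$ for $1\le j\le m$, and that $|\kappa_j(g)|\le\omega^j$ for these $j$ other than $2$. Moreover $2\kappa_2(g)=|g|^2-\kappa_1(g)^2$. So for complex $|z|\le2$,

$$H(z):=\Big(\sum_{j=0}^m\beta_j(g)z^j\Big)\exp\Big(\sum_{j=1}^m\kappa_j(g)z^j\Big)=\big(E_\rho h+O(\omega)\big)e^{|g|^2z^2/2}.$$

By Cauchy's estimate the $j$th Taylor coefficient of $H$ has modulus at most $2e^{2R^2}2^{-j}$. By (2.5) it equals $E_\rho\,h(gx)^j/j!$ for $j\le m$. The same argument for $h=1$, where $\beta_j=0$ for $j\ge1$, gives $E_\rho(gx)^m/m!\le2e^{2R^2}2^{-m}$.

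Taylor's formula for $e^{igx}$ has remainder at most $(gx)^m/m!$. It follows that $|E_\rho\,he^{igx}-H(i)|\le6e^{2R^2}2^{-m}\le\varepsilon/2$, which proves the claim. ∎

Now consider $s$ tame parts $\rho_1,\dots,\rho_s$, which may have very different second moments, together with positive scales $\tau_{li}$. For a tuple $F=(f_1,\dots,f_r)$ put

$$F^l(x)=(f_1x/\tau_{l1},\dots,f_rx/\tau_{lr}).$$

Call $F$ *normalized* if $\|f_i\|_{\rho_l}\le\tau_{li}$ for all $l$ and $i$.

THEOREM 3.3. **(A short list imitates all planes)** *Let $\rho_1,\dots,\rho_s$ be $(K,m)$-tame, with $m\ge(s/\varepsilon)^C$. In $L^{\operatorname{poly}(Ks/\varepsilon)}$ operations one can compute, with high probability, a list of tuples with the following property. For every normalized $F$ there is a listed $\tilde F$ such that*

$$\big|E_{\rho_l}\Psi(y,F^l(x))-E_{\rho_l}\Psi(y,\tilde F^l(x))\big|\le\varepsilon \tag{3.3}$$

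*for all $l$ and all $\Psi:\{\pm1\}\times R^r\to[0,1]$ that are $(1/\varepsilon)$-Lipschitz in the second argument.*

*Proof.* Give the space of tuples the Euclidean norm $|F|^2=(rs)^{-1}\sum_lE_{\rho_l}|F^l(x)|^2$. Normalized tuples lie in its unit ball. Let $\Gamma_l(F)=E_{\rho_l}F^l(F^l)'$, and let $\Gamma(F)\in R^p$, $p=sr^2$, collect the entries of these matrices. Each entry is a quadratic form in $F$ of operator norm at most $rs$. Let $\delta$ be a sufficiently high fixed power of $\varepsilon/(Ks)$.

*Step 1: Gaussian remainders.* For each $U$ with $|U|\le2$ we construct a set $\mathcal D(U)$ of at most $\Delta=L^{\operatorname{poly}(Ks/\varepsilon)}$ unit tuples with the following property. If

$$|G|\le3,\qquad|\langle V,G\rangle|\le\delta\quad\text{for all }V\in\mathcal D(U), \tag{3.4}$$

then for all $l$ and $\Psi$, with an independent $Z_l\sim N(0,\Gamma_l(G))$,

$$\big|E_{\rho_l}\Psi(y,U^l+G^l)-E\,\Psi(y,U^l+Z_l)\big|\le\varepsilon/3. \tag{3.5}$$

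Both random vectors have second moment at most $25rs$. Hence each leaves a fixed cube of side $\operatorname{poly}(s/\varepsilon)$ with probability at most $\varepsilon/30$. Extend $\Psi(y,\cdot)$ periodically from this cube by reflection. A Fejér mean of degree $\operatorname{poly}(s/\varepsilon)$ approximates the extension uniformly within $\varepsilon/30$. Its coefficients have modulus at most one. Its frequencies $t$ do not depend on $\Psi$, and their number and size are $\operatorname{poly}(s/\varepsilon)$.

For each $l$, each $t$ and each label $y_0$, apply Proposition 3.2 with

$$h=1_{\{y=y_0\}}e^{itU^l(x)},\qquad gx=tG^l(x),$$

and with $R$ and the inverse accuracy equal to suitable polynomials in $s/\varepsilon$. Each resulting vector defines a linear functional of $G$ of norm at most $\sqrt{rs}\,|t|$. Let $\mathcal D(U)$ consist of the nonzero functionals, normalized. Summing over frequencies and labels gives (3.5).

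*Step 2: Matching second moments.* Put $D=\lceil\delta^{-3}\log\Delta\rceil$. If $rd\le D$, a $\delta$-net of the unit ball has at most $(C/\delta)^D$ members and already proves the theorem. So let $rd>D$.

For each $\lambda$ in a $\delta$-net of the unit ball of $(R^p,\|\cdot\|_1)$, let $\Pi_\lambda$ project onto $D$ eigenvectors of the form $\lambda\Gamma$ with the largest eigenvalues. Let $\mathcal D_0$ be the union of $\frac12$-nets of the unit spheres of their ranges, each of size at most $C^D$. Let $\mathcal W$ be the convex hull of $0$ and the matrices $\Pi_\lambda/D$. For $W\in\mathcal W$ write $\bar\Gamma(W)=E\,\Gamma(\tilde G)$, where $\tilde G\sim N(0,W)$. This is linear in $W$.

Suppose that $|G|\le1$ and $|\langle V,G\rangle|\le\delta$ for all $V\in\mathcal D_0$. Then $|\Pi_\lambda G|\le2\delta$. On the kernel of $\Pi_\lambda$ the eigenvalues of $\lambda\Gamma$ are at most the average of the top $D$, so

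$$\lambda\Gamma(G)\le\lambda\bar\Gamma\big(|G|^2\Pi_\lambda/D\big)+8rs\delta^2.$$

Passing from the net to the whole ball gives $\min_{W\in\mathcal W}\lambda(\Gamma(G)-\bar\Gamma(W))\le10rs\delta$ for all $\|\lambda\|_1\le1$. By the minimax theorem some $W\in\mathcal W$ satisfies

$$\|\Gamma(G)-\bar\Gamma(W)\|_\infty=O(s\delta). \tag{3.6}$$

By Carathéodory's theorem we may take $W$ to be a combination of $p+1$ vertices of $\mathcal W$. Rounding its coefficients down to multiples of $\delta/(p+1)$ preserves (3.6). Thus $W$ can be taken from an explicit family $\mathcal W_0$ of size $2^{\operatorname{poly}(Ks/\varepsilon)}$.

For given $U$ and $W\in\mathcal W_0$, draw $\tilde G\sim N(0,W)$. Since $\operatorname{tr}W\le1$ and $W\preceq I/D$, we have $E|\tilde G|^2\le1$, and each $\langle V,\tilde G\rangle$ is a centered Gaussian of variance at most $1/D$. Each entry of $\Gamma(\tilde G)$ has variance at most $2(rs)^2/D$. With probability at least $1/2$, therefore, $\tilde G$ satisfies (3.4) and $\|\Gamma(\tilde G)-\bar\Gamma(W)\|_\infty\le\delta$. These conditions can be checked. Draw until they hold, and call the result $\tilde G(U,W)$.

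*Step 3: The list.* Build a tree of depth $\lceil\delta^{-2}\rceil$ with root $0$. The children of $U$ are those tuples $U\pm\delta V$, $V\in\mathcal D(U)\cup\mathcal D_0$, that have norm at most $2$. List $U+\tilde G(U,W)$ for every node $U$ and every $W\in\mathcal W_0$.

Let $|F|\le1$. If $|\langle V,F-U\rangle|>\delta$, then one choice of sign gives $|F-U\mp\delta V|^2<|F-U|^2-\delta^2$. Starting at the root, we therefore reach a node $U$ at which $G=F-U$ has norm at most one and $|\langle V,G\rangle|\le\delta$ for all $V\in\mathcal D(U)\cup\mathcal D_0$. Take $W$ as in (3.6).

Both $G$ and $\tilde G(U,W)$ satisfy (3.5). Their matrices $\Gamma_l$ differ by $O(s\delta)$, so the two Gaussians can be coupled within $O(\sqrt{s\delta})$ in root mean square. This changes $E\Psi$ by at most $\varepsilon/3$, and (3.3) follows. ∎

## 4 A ROBUST NEAR-OPTIMAL SEPARATION

Covered data need not be tame. Nor does (3.3) control misclassification unless little mass lies near each plane. The next theorem supplies both properties on a part of the data. It is essential that $K$ does not depend on $m$, because the order $m$ needed later depends on $K$.

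THEOREM 4.1. **(Extraction of a piece)** *For $0<\alpha\le1/2$ there are $K$, $\delta\le\alpha$ and $m_0$, with $K,1/\delta,m_0\le\operatorname{poly}(1/\alpha)$, such that the following holds with high probability for every $m\ge m_0$. Given a part $\rho_0$, an algorithm using $L^{\operatorname{poly}(m/\alpha)}$ operations either reports failure or returns a $(K,m)$-tame part $\rho\le\rho_0$ with $|\rho|\ge\alpha$ and*

$$P_\rho\{|fx|\le\delta\|f\|_\rho\}\le\alpha\qquad\text{for all }f\ne0. \tag{4.1}$$

*It does not report failure if some part $\gamma\le\rho_0$ of mass at least $2\alpha$ is dominated by an $m$-regular distribution $\nu$.*

*Proof.* Put

$$\psi=6c_0^2\alpha^{-3/2},\qquad\omega=\frac{\alpha^2}{32},\qquad K=\frac{4\psi}{\omega\sqrt\alpha},\qquad\zeta=\frac1{160K^4}.$$

Choose $\delta$ and $m_0$ so that

$$16\delta+2c_0\sqrt\delta+1/m_0\le\zeta\alpha^2/4, \tag{4.2}$$

and so that $m_0$ suffices for Theorem 3.3 with one plane, one part and accuracy $\delta$.

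*The algorithm.* Start with $\rho=\rho_0$ and explore all the branches described below. Abandon a branch if $|\rho|<\alpha$ or $E_\rho xx'$ is singular. Report failure if all branches are abandoned. At each step, whiten the current $\rho$.

Suppose first that $\rho$ is not $(K,m)$-tame. Let $j$ be the **least** index violating (2.2), let $S$ be a unit tensor attaining $\sigma_\rho(a_j^\rho)$, and put $p(x)=K^{-j}\langle a_j^\rho(x),S\rangle$. Then $\operatorname{Var}_\rho p>1$. Choose quantiles $t_-\le t_+$ with

$$\rho\{p<t_-\}\le\alpha/4\le\rho\{p\le t_-\},\qquad\rho\{p>t_+\}\le\alpha/4\le\rho\{p\ge t_+\}.$$

(a) If $t_+-t_->\alpha/4$, branch into the restrictions of $\rho$ to $\{p<t_+\}$ and to $\{p>t_-\}$.

(b) Otherwise put $q=(p-t_-)^2$ and multiply the weights by $1-q/\max q$, the maximum being over the support of $\rho$.

If instead $\rho$ is tame, compute the list of Theorem 3.3 for one plane, with scale $1$ and accuracy $\delta$. Look for a listed $\tilde f$ with

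$$P_\rho\{|\tilde fx|\le2\delta\}\ge\zeta,\qquad P_\rho\{|\tilde fx|\ge1/4\}\ge\zeta. \tag{4.3}$$

(c) If there is one, branch into the restrictions of $\rho$ to $\{|\tilde fx|<1/4\}$ and to $\{|\tilde fx|>2\delta\}$. If there is none, return $\rho$.

Every step removes a point from the support. Step (a) removes mass at least $\alpha/4$, and step (c) at least $\zeta\alpha$. A path thus has at most $N$ steps and at most $1/(\zeta\alpha)$ branchings, which gives the operation count.

*A returned part satisfies (4.1).* Let $\|f\|_\rho=1$. We have $2a_2^\rho(x)(f)=(fx-E_\rho fx)^2-\operatorname{Var}_\rho fx$. Tameness therefore bounds the central fourth moment of $fx$ by $5K^4$, and $E_\rho(fx)^4$ by $40K^4$. The Paley–Zygmund inequality gives $P_\rho\{|fx|\ge1/2\}\ge2\zeta$.

If (4.1) failed for $f$, then also $P_\rho\{|fx|\le\delta\}\ge2\zeta$. Apply (3.3) to two piecewise-linear cutoff functions. Since $\delta\le\zeta$, the listed partner of $f$ would satisfy (4.3), a contradiction.

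*Some branch survives.* Multiply the weights of $\gamma$ by the same factors as those of $\rho$, so that $\gamma\le\rho$ remains dominated by $\nu$. We exhibit a path along which $|\gamma|\ge\alpha$. Assume this holds at the current step.

By (2.3), $\gamma$ gives mass at least $\alpha/2$ to the points with $|fx|>\alpha\|f\|_\nu/(4c_0)$. Hence $\|f\|_\nu\le6c_0\alpha^{-3/2}\|f\|_\rho$ for all $f$. The branch is therefore not abandoned, and in the whitened coordinates of $\rho$,

$$\sigma_\nu(a_i^\nu)\le\psi^i,\qquad i\le m. \tag{4.4}$$

We claim that in cases (a) and (b)

$$\operatorname{Var}_\nu p\le\omega^2. \tag{4.5}$$

Put $b_i=E_\nu a_i^\rho$. By (2.1), $\varphi_\nu/\varphi_\rho=\sum_i b_i$, and so

$$a_i^\rho-b_i=\sum_{l=1}^ia_l^\nu\,b_{i-l}.$$

Suppose that $1\le i\le j$ and that $\|b_l\|\le2K^l/\sqrt\alpha$ for all $l<i$. This is true for $i=1$. Then (4.4) gives

$$\sigma_\nu(a_i^\rho-b_i)\le\frac{2K^i}{\sqrt\alpha}\sum_{l\ge1}(\psi/K)^l\le\omega K^i. \tag{4.6}$$

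If $i<j$, then $\sigma_\rho(a_i^\rho)\le K^i$ by the choice of $j$. The measure $\gamma$ has mass at least $\alpha$ and lies below both $\rho/|\rho|$ and $\nu$. The triangle inequality in $L^2(\gamma)$, applied to the component in the direction of $b_i$, yields $\sqrt\alpha\,\|b_i\|\le K^i+\omega K^i\le2K^i$. So the induction reaches $i=j$, where (4.6) gives (4.5).

Let $\bar p=E_\nu p$. We bound the mass lost by $\gamma$ in each case.

In case (a), follow the first branch if $\bar p\le(t_-+t_+)/2$, and the second otherwise. The deleted points have $|p-\bar p|>\alpha/8$. By (4.5), $\gamma$ loses at most $64\omega^2/\alpha^2=\alpha^2/16$. There are at most $4/\alpha$ such steps, so they cost at most $\alpha/4$ in all.

In case (b), $\gamma\{t_-\le p\le t_+\}\ge\alpha/2$. By (4.5), $\bar p$ is within $\omega\sqrt{2/\alpha}\le\alpha/4$ of this interval. Hence

$$\int q\,d\gamma\le\omega^2+\alpha^2/4\le\alpha^2/3,\qquad\int q\,d\rho\ge|\rho|\operatorname{Var}_\rho p\ge\alpha.$$

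Thus $\gamma$ loses at most $\alpha/3$ times what $\rho$ loses. However many such steps there are, they cost at most $\alpha/3$ in all.

In case (c), follow the first branch if $\|\tilde f\|_\nu\le\sqrt\delta$. By Markov's inequality the loss is at most $16\delta$. Otherwise follow the second, where by (2.3) the loss is at most $2c_0\sqrt\delta+1/m$. By (4.2) these steps cost at most $\alpha/4$ in all.

The total loss is less than $\alpha$, so $|\gamma|\ge\alpha$ throughout. The path is finite and is never abandoned, so it ends by returning a part. ∎

Fix a nonempty set of functions $\Phi:\{\pm1\}^r\to\{\pm1\}$. Let $\mathcal H$ consist of the classifiers

$$x\mapsto\Phi(\operatorname{sign}f_1x,\dots,\operatorname{sign}f_rx),\qquad\operatorname{sign}0:=1,$$

with $\Phi$ in that set and $f_i\in R^d$. Single planes are the case $r=1$ with $\Phi$ the identity. Other choices give multisurface separators, oblique decision trees with $r$ tests, and threshold networks with $r$ hidden units. Write $\operatorname{err}_\rho(h)=\rho\{h(x)\ne y\}$.

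THEOREM 4.2. **(Near-optimal separation with a lower bound)** *Fix $r$. For all $k$ and $\varepsilon$ there are an order $m=\operatorname{poly}(k/\varepsilon)$ and a randomized algorithm using $L^{\operatorname{poly}(k/\varepsilon)}$ operations, which returns $\hat h\in\mathcal H$ and a number $\ell$. On every data set, with probability at least $0.99$,*

$$\ell\le\min_{h\in\mathcal H}\operatorname{err}_\mu(h), \tag{4.7}$$

*and, if the data set is $(k,\eta,m)$-covered, also*

$$\operatorname{err}_\mu(\hat h)\le\ell+\eta+\varepsilon. \tag{4.8}$$

*Proof.* Put $\alpha=\varepsilon/(2k+r+1)$ and take $K,\delta,m_0$ from Theorem 4.1. Choose $m\ge\max\{m_0,100k\}$ large enough for Theorem 3.3 with $1/\alpha$ parts and accuracy $\delta/2$. Extract a piece from $\mu$, subtract it, and repeat until failure is reported. This gives $\rho_1,\dots,\rho_s$ with $s\le1/\alpha$. Put $\rho=\sum\rho_l$.

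If the data are covered by $\gamma_1,\dots,\gamma_k$, then each $\gamma_l(1-\rho/\mu)$ is a dominated part lying below $\mu-\rho$. Since the last extraction failed,

$$\sum_l\big|\gamma_l(1-\rho/\mu)\big|\le2k\alpha,\qquad\text{and so}\qquad|\mu-\rho|\le\eta+2k\alpha. \tag{4.9}$$

If $s=0$, return any classifier and $\ell=0$. Assume now that $s\ge1$.

The points of $\rho_l$-weight at least $\alpha/(4N)$ carry at least three quarters of the mass of $\rho_l$, so by (4.1) they span $R^d$. Cramer's rule then shows that $\|f\|_{\rho_l}/|f|$ lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$ for all $f\ne0$. Apply Theorem 3.3, with accuracy $\delta/2$, for each of the $\operatorname{poly}(L)^{rs}$ choices of scales that are powers of two in this range. Among the classifiers formed from a listed tuple and an allowed $\Phi$, let $\hat h$ minimize $\operatorname{err}_\rho$.

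Consider any $h\in\mathcal H$, given by $\Phi$ and $F$. We may assume $|f_i|=1$, since $f_i=0$ can be replaced by the constant function $1$. One choice of scales has $\tau_{li}/2<\|f_i\|_{\rho_l}\le\tau_{li}$ for all $l$ and $i$. Put

$$\Psi(y,z)=\Big(1-\frac2\delta\operatorname{dist}\big(z,\{u\mid\Phi(\operatorname{sign}u)\ne y\}\big)\Big)_+.$$

This function bounds the indicator of an error from above, and equals it when all $|z_i|\ge\delta/2$. Let $\tilde h$ be formed from $\Phi$ and the listed partner of $F$. By (3.3) and (4.1),

$$P_{\rho_l}\{\tilde h\ne y\}\le E_{\rho_l}\Psi(y,F^l)+\delta/2\le P_{\rho_l}\{h\ne y\}+(r+1)\alpha.$$

Multiplying by $|\rho_l|$ and summing gives

$$\operatorname{err}_\rho(\hat h)\le\operatorname{err}_\rho(h)+(r+1)\alpha\qquad\text{for all }h\in\mathcal H. \tag{4.10}$$

Return $\ell=\operatorname{err}_\rho(\hat h)-(r+1)\alpha$. Then (4.7) follows from (4.10) and $\rho\le\mu$, while (4.8) follows from (4.9). ∎

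The algorithm does not need to know $\eta$. A constant $f_i$ in its output can be replaced by a genuine plane with all the data on one side, so the null solution need never be returned.

We can now establish properties (i)–(iii). If every $\nu_l$ has covariance at least $2^{-b}I$, we take the points to be recorded to $b+\operatorname{poly}(k/\varepsilon)\log d$ binary places. The positions and shapes of the components affect only the length of the data.

THEOREM 4.3. **(Discrimination under a hidden log-concave mixture)** *Fix $r$, and let the distribution $\mathcal P$ on $R^n\times\{\pm1\}$ satisfy (1.1). Draw $N=d^{\operatorname{poly}(k/\varepsilon)}$ labelled points, recorded as above. Let an adversary inspect them and replace at most $\eta N$ of them. From the resulting data, of length $L$, one can compute in $L^{\operatorname{poly}(k/\varepsilon)}$ operations a classifier $\hat h\in\mathcal H$ such that, with probability at least $0.9$,*

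$$\mathcal P\{\hat h(x)\ne y\}\le\inf_{h\in\mathcal H}\mathcal P\{h(x)\ne y\}+2\eta+\varepsilon.$$

*Proof.* Write $\mathcal P_x=\sum_l\pi_l$, where $\pi_l=\big(d\mathcal P_x/d\sum_i\nu_i\big)\nu_l\le\nu_l$. Each original point then has a hidden index $l$. For a fixed $l$, replace each point of another index by an independent draw from $(\nu_l-\pi_l)/(1-|\pi_l|)$. The result is an independent sample of size $N$ from $\nu_l$. Its empirical distribution dominates the points of index $l$, taken with weight $1/N$ each.

By Lemma 2.3, with probability $0.99$ all $k$ of these empirical distributions are $m$-regular after rounding. Let $\gamma_l$ consist of the points of index $l$ that the adversary has left in place. These parts show that the corrupted data, with uniform weights $\mu$, are $(k,\eta,m)$-covered.

Run the algorithm of Theorem 4.2 with accuracy $\varepsilon/2$, and let $\mu_0$ denote the uncorrupted sample. By (4.9), $\rho$ contains all but $\eta+2k\alpha$ of the mass of $\mu_0$. Also $\operatorname{err}_\rho(h)\le\operatorname{err}_{\mu_0}(h)+\eta$. So (4.10) gives

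$$\operatorname{err}_{\mu_0}(\hat h)\le\operatorname{err}_{\mu_0}(h)+2\eta+\varepsilon/2\qquad\text{for all }h\in\mathcal H.$$

The class $\mathcal H$ has VC dimension $O(d)$. With probability $0.99$, therefore, all errors on $\mu_0$ are within $\varepsilon/8$ of their expectations. Finally, rounding changes $\operatorname{sign}fx$ at a point of index $l$ only if $|fx|\le(dm)^{-Cm}\|f\|_{\nu_l}$. By the Carbery–Wright bound this changes each expectation by less than $\varepsilon/8$. ∎

The pieces also carry information when most of the data are arbitrary.

COROLLARY 4.4. *Let $m\ge m_0$, and suppose that some part $\gamma$ of mass at least $4\alpha$ is dominated by an $m$-regular $\nu$. With high probability, one of the at most $1/\alpha$ pieces produced by repeated extraction has $\|f\|_{\rho_l}$ within a factor $\operatorname{poly}(1/\alpha)$ of $\|f\|_\nu$ for all $f$.*

*Proof.* As in (4.9), the pieces contain mass at least $2\alpha$ of $\gamma$. Hence for some $l$ the part $\gamma\rho_l/\mu$ has mass at least $2\alpha|\rho_l|\ge2\alpha^2$. It lies below both $\rho_l$ and $\nu$. For $f\neq0$, (4.1) shows that it gives mass at least $\alpha^2$ to $\{|fx|>\delta\|f\|_{\rho_l}\}$. By (2.3) and (4.2), it gives mass at least $\alpha^2$ to $\{|fx|>\alpha^2\|f\|_\nu/(2c_0)\}$. Integrating $(fx)^2$ gives both inequalities. ∎

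Minimizing over the constant term of $f$ shows that the covariance matrices are comparable as well. With Lemma 2.3, this gives a short list containing a spectral approximation to the covariance of any log-concave minority of a large sample. Earlier results of this kind rest on algebraic certificates of anticoncentration, for Gaussians [15] and, in quasi-polynomial time, for certain other families [4].

## 5 COMPUTATIONAL COMPARISONS

Our comparisons are theoretical. The first shows what the averaged violations of [5] can miss under (1.1).

EXAMPLE 5.1. **(Equal means)** Let $0<t<1$, and let $\mathcal B$ be uniform on $[-1,0]\times[-1,1]$. Let $\mathcal A$ be uniform on $[0,1]\times[-1,1]$, except that a fraction $t$ of it is translated by $(-1/t,0)$. Then (1.1) holds with $k=3$, and the two classes have the same mean. The objective of [5],

$$E_{\mathcal A}(1-fx)_++E_{\mathcal B}(1+fx)_+,$$

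is therefore at least $2$. It equals $2$ for $fx=0$, for $fx=x_1$ and for $fx=x_2$. With equal class weights, the plane $x_1=0$ has error $t/2$, whereas $x_2=0$ and all its translates have error $1/2$. The linear program cannot distinguish these solutions. Theorem 4.3 returns a plane of error at most $t/2+\varepsilon$.

REMARK 5.2. **(Dependence on $k$ and $\varepsilon$)** Even for $r=1$ and $\varepsilon=0.1$, no algorithm polynomial in $n$, $k$ and the precision can achieve (i) unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Given $k$ labelled points of the Boolean cube, it is NP-hard to distinguish a minimum error below $0.01$ from one above $0.49$ [13]. Replace the points by translates of one exponentially small cube, so that (1.1) holds. A small minimum error stays small. The error of any plane on the new distribution is an average of the errors of its translates on the original points, so a large minimum stays large.

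There is also evidence that the exponent must grow with $1/\varepsilon$. Statistical query algorithms require complexity $n^{\Omega(1/\varepsilon^2)}$ already for one Gaussian [11].

REMARK 5.3. **(Dependence on (2.4))** The constant $c_0$ enters all exponents polynomially. If (2.4) is replaced by Klartag's earlier bound $C_P=O(\log n)$ [17], the proofs are unchanged and the exponents become $\operatorname{poly}(k\log d/\varepsilon)$.

## 6 CONCLUSIONS

For data drawn from a distribution lying below a fixed number of log-concave distributions, the misclassification rate itself can be minimized to any fixed additive accuracy in polynomial time. This holds for one plane or any fixed number of planes, with arbitrary labels, and adversarial corruption costs at most twice its rate. The components never have to be found. It is enough to divide the data into pieces whose relevant properties can be checked, and those checks also supply a lower bound on the error of every competing separator in $\mathcal H$. The exponents are large, and we make no claim that the method is practical.
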